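# A ONE-DIMENSIONAL TEST FOR FAST CONVERGENCE OF THE REGULARIZED JOSEPHY-NEWTON METHOD ON ALL CONVEX SETS

Claude

*Autonomous unpublished manuscript*

We ask which monotone maps $F$ make the Josephy-Newton method fast on proximal subproblems, uniformly over all closed convex feasible sets and all regularization parameters. It is enough to test straight lines. If $F''$ is Lipschitz-continuous near a point, uniform quadratic convergence to that point, in a natural local norm, holds exactly when $F$ is locally affine along the null space of the symmetric part of its Jacobian there. Otherwise it fails on lines.

We give a parameter-free globalization which converges to the nearest solution of every solvable, continuously differentiable, monotone variational inequality. If the above conditions hold at that solution, the residual falls below $\varepsilon$ after $o(\log(1/\varepsilon))$ linearized subproblems, with no error bound assumed. If a Hölderian error bound with any exponent also holds, the iterates reach accuracy $\varepsilon$ after $O(\log\log(1/\varepsilon))$ subproblems. Finally, for continuously differentiable monotone maps, uniform convergence of order $1+\alpha$ passes from lines to all convex sets, with dimension-free constants, for $0<\alpha<1$ but not for $\alpha=1$.

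KEY WORDS: Variational inequality, Josephy-Newton method, proximal point method, degenerate solution, superlinear convergence

## 1 INTRODUCTION

Let $F:\Re^n\to\Re^n$ be monotone and continuously differentiable, and let $C\subset\Re^n$ be nonempty, closed and convex. These assumptions are in force throughout. The variational inequality $\mathrm{VIP}(F,C)$ asks for a point $x$ with

$$x\in C,\qquad \langle F(x),u-x\rangle\ge 0\quad\forall\,u\in C .$$

The Josephy-Newton method [9] replaces $F$ by its linearization and solves the resulting affine problem over $C$. Such an affine problem will be our unit of work.

Solodov and Svaiter [17] globalize the method by applying it to proximal subproblems, in which $F(x)$ is replaced by $\lambda F(x)+x-b$. Fast convergence requires $\lambda\to\infty$, but the linearization error is multiplied by $\lambda$. They control this error, and obtain a superlinear rate, by assuming that $F'$ is positive definite at the solution and Lipschitz-continuous near it. They leave the treatment of nonisolated solutions open.

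Their hypothesis does not mention $C$, although $C$ is an arbitrary convex set. This suggests a question: *what is the weakest property of $F$ alone that makes the method uniformly fast on proximal subproblems, whatever $C$ and $\lambda$ may be?* Good behaviour when $C$ is a line is clearly necessary. One would expect curved or degenerate sets to demand more, particularly since the restrictions to lines do not see the skew-symmetric part of $F'$. We show that, in two precise senses, they demand nothing more (Theorems 2.2 and 5.2).

The existing local theory mostly imposes conditions on the pair $(F,C)$. The classical ones force the solution to be isolated [3, 15]. Fischer [7] allows nonisolated solutions under a Lipschitzian error bound. Hölderian error bounds are treated in [12] for convex minimization, and by Lee and Wright [10] for generalized equations. In both works the superlinear rate requires an exponent greater than $1/2$. Our condition neither implies nor is implied by an error bound. When it holds, every positive exponent is admissible, and superlinear convergence of the residual needs no error bound at all (Theorem 4.1).

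A second line of work measures smoothness in local norms. Nesterov and Nemirovskii [13, Chapter 7] define self-concordant monotone operators by bounding a trilinear form in three independent directions. For convex functions, Bach [2] introduced a condition along lines. Global linear rates for quasi-self-concordant minimization appear in [6, 11]. For gradients, symmetry of the third derivative allows one to pass from lines to general directions. This is unavailable for nonsymmetric maps, and in Section 5 we replace it by an estimate of Korn type.

Our algorithm borrows from [17] the idea of searching for a proximal subproblem which a Newton point solves well enough. Newton continuation is classical [14], and continuation in the regularization parameter is used in [1, 11]. The acceptance test is an absolute error criterion in the manner of [16].

We write $P_C$ for the projection onto $C$, and $r(x)=x-P_C(x-F(x))$ for the natural residual. Recall that $\|r(x)\|\le\|v\|$ whenever $v\in F(x)+N_C(x)$, where $N_C$ is the normal cone. For $\lambda>0$ we use the Euclidean norms

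$$\|h\|_{\lambda,x}=\big(\|h\|^2+\lambda\langle F'(x)h,h\rangle\big)^{1/2}.$$

The letter $c$ denotes positive constants whose value may change.

## 2 A LOCAL DICHOTOMY

Given $\lambda>0$ and $b\in\Re^n$, let $G(x)=\lambda F(x)+x-b$, and let $p=p(\lambda,b)$ be the solution of $\mathrm{VIP}(G,C)$. The Josephy-Newton point at $y$ is the solution $z$ of

$$z\in C,\qquad \langle G(y)+G'(y)(z-y),u-z\rangle\ge0\quad\forall\,u\in C. \tag{1}$$

Both points exist and are unique, by strong monotonicity. Taking $u=p$ in (1) and adding $\langle G(p),z-p\rangle\ge0$ gives

$$\|z-p\|_{\lambda,y}^2\le\lambda\langle F(p)-F(y)-F'(y)(p-y),\,z-p\rangle . \tag{2}$$

The set $C$ does not appear explicitly in this inequality.

Fix a point $\bar x$, abbreviate $\|\cdot\|_{\lambda,\bar x}$ to $\|\cdot\|_\lambda$, and let

$$K=\{h\mid\langle F'(\bar x)h,h\rangle=0\}$$

be the null space of the symmetric part of $F'(\bar x)$. We call $F$ *flat at* $\bar x$ if, for some $\epsilon>0$,

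$$\langle F(\bar x+h)-F(\bar x),h\rangle=0\qquad\forall\,h\in K,\ \|h\|\le\epsilon .$$

This condition involves only the scalar restrictions of $F$ to lines through $\bar x$. The next proof shows that it is equivalent to $F$ being affine on $\bar x+K$ near $\bar x$.

**Lemma 2.1.** *Let $F$ be flat at $\bar x$, and let $F''$ be Lipschitz-continuous near $\bar x$. There is $L\ge1$ such that, for all $\lambda>0$, all $x$ with $\|x-\bar x\|_\lambda\le 1/(2L)$, and all $h,v\in\Re^n$,*

$$\lambda\,|\langle (F'(x)-F'(\bar x))h,v\rangle|\le L\,\|x-\bar x\|_\lambda\|h\|_\lambda\|v\|_\lambda . \tag{3}$$

*Proof.* Assume $\bar x=0$, and put $A=F'(0)$ and $E(x)=F'(x)-A$. Let $Q$ be the orthogonal projector onto $K$, and let $P=I-Q$.

Take a small $q\in K$. The nonnegative function $x\mapsto\langle F(q)-F(x),q-x\rangle$ vanishes at $0$, and hence so does its gradient. Since $(A+A^\top)q=0$, this means that

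$$F(q)=F(0)-A^\top q=F(0)+Aq .$$

Consequently $F'(q)h=Ah$ for all $h\in K$. Then $\langle F'(q)h,h\rangle=0$, and positive semidefiniteness yields $F'(q)^\top h=-F'(q)h=A^\top h$. We have shown that

$$E(q)Q=0,\qquad QE(q)=0\qquad\text{for all small } q\in K. \tag{4}$$

Let $h,h'\in K$ and $v\in\Re^n$. By symmetry of the second derivative, $\langle F''(q)[v,h],h'\rangle$ is the derivative of $\langle E(\cdot)v,h'\rangle$ at $q$ in the direction $h$. By (4), it is zero. Thus $QE(\cdot)Q$ vanishes on $K$ near $0$, together with its derivative. Expanding about $Qx$, we obtain for small $x$

$$\|E(x)\|\le c\|x\|,\qquad \|E(x)Q\|+\|QE(x)\|\le c\|Px\|,\qquad \|QE(x)Q\|\le c\|Px\|^2 .$$

Splitting $h$ and $v$ by means of $P$ and $Q$, we see that the left-hand side of (3) is at most

$$c\lambda\Big(\|x\|\|Ph\|\|Pv\|+\|Px\|\big(\|Ph\|\|v\|+\|h\|\|Pv\|\big)+\|Px\|^2\|h\|\|v\|\Big).$$

For all $u$ we have $\|u\|\le\|u\|_\lambda$ and $\sqrt\lambda\|Pu\|\le c\|u\|_\lambda$, with $c$ independent of $\lambda$. The last display is therefore bounded by $c(\|x\|_\lambda+\|x\|_\lambda^2)\|h\|_\lambda\|v\|_\lambda$. Taking $L$ large enough gives (3). ∎

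**Theorem 2.2.** *Let $F''$ be Lipschitz-continuous near $\bar x$.*

*(a) Suppose $F$ is flat at $\bar x$. For every closed convex $C$, every $\lambda>0$, and all $b,y$ such that $R:=\max\{\|y-\bar x\|_\lambda,\|p-\bar x\|_\lambda\}\le1/(2L)$, it holds that*

$$\|z-p\|_\lambda\le4LR\,\|y-p\|_\lambda . \tag{5}$$

*In particular, if $p=\bar x$, convergence is quadratic, with a radius and a constant independent of $C$ and $\lambda$.*

*(b) Suppose $F$ is not flat at $\bar x$. For every $\rho>0$ there exist a line $C$, a point $y\in C$, and parameters $\lambda,b$ such that*

$$p=\bar x,\qquad 0<\|y-\bar x\|_\lambda\le\rho,\qquad \|z-\bar x\|_\lambda\ge\tfrac12\|y-\bar x\|_\lambda .$$

*Proof.* (a) By (3), the left-hand side of (2) is at least $\frac12\|z-p\|_\lambda^2$. Integrating (3) along $[y,p]$ bounds the right-hand side by $2LR\|y-p\|_\lambda\|z-p\|_\lambda$.

(b) There are a unit vector $e\in K$ and $t_1\in(0,\rho]$ such that the nondecreasing function $\varphi(t)=\langle F(\bar x+te)-F(\bar x),e\rangle$ is positive at $t_1$. Since $\varphi'\ge0$ and $\varphi'(0)=0$, we have $\varphi''(0)=0$, and so $\varphi(t)=O(t^3)$. Hence $\varphi(t)/t^{5/2}$ tends to zero as $t\downarrow0$, and has a positive derivative at some $t\in(0,t_1)$. At this point, $t\varphi'(t)>\frac52\varphi(t)\ge0$.

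Take $C=\bar x+\Re e$, $b=\bar x+\lambda F(\bar x)$ and $y=\bar x+te$. Then $p=\bar x$ and $z=\bar x+se$, where

$$s=t-\frac{\lambda\varphi(t)+t}{\lambda\varphi'(t)+1}\ \longrightarrow\ t-\frac{\varphi(t)}{\varphi'(t)}>\frac35\,t\qquad(\lambda\to\infty).$$

Since $\|e\|_\lambda=1$ for all $\lambda$, any sufficiently large $\lambda$ will do. ∎

We next list some maps which are flat at $\bar x$.

* Maps with $F'(\bar x)$ positive definite, which is the case considered in [17]. Here $K=\{0\}$, and Lemma 2.1 needs only Lipschitz-continuity of $F'$.
* Maps $F(x)=B^\top\Phi(Bx)+Hx+q$, where $\Phi$ is monotone, $\Phi'(B\bar x)$ is positive definite, $B$ is arbitrary, and $H$ is positive semidefinite. Neither $H$ nor $\Phi'$ need be symmetric.
* Gradients of convex $C^3$ functions $f$ whose Hessian has constant rank near $\bar x$.
* Sums of monotone maps which are flat at $\bar x$.

The third item is a form of the classical flatness of degenerate hypersurfaces [8]. To verify it, split $h=h_0+h_1$ along $\ker f''(x)$ and its orthogonal complement. The nonnegative function $f''(\cdot)[h_0,h_0]$ vanishes at $x$, so $f'''(x)[h_0,h_0,\cdot]=0$. Near $\bar x$ the nonzero eigenvalues of $f''$ stay away from zero, whence

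$$|f'''(x)[h,h,h]|\le c\|h\|\|h_1\|^2\le c\|h\|\,f''(x)[h,h].$$

Gronwall's inequality along lines through $\bar x$ now gives flatness.

Without symmetry, constant rank is not enough. For $F(x)=(x_1^3/3,\ x_2+x_1^2)$, the symmetric part of $F'$ is positive semidefinite of rank one everywhere, but $F$ is not flat at $0$.

Flatness does not imply any Hölderian error bound. The map $F(x)=(0,\ e^{x_2}-1)$ is flat everywhere. Let $C=\{x\mid x_2\ge\beta(x_1)\}$, where $\beta$ is convex, positive away from $0$, and vanishes to infinite order at $0$. The only solution is the origin, while $\|r(t,\beta(t))\|\le e^{\beta(t)}-1$.

## 3 GLOBALIZATION

From now on, assume that the solution set $S$ of $\mathrm{VIP}(F,C)$ is nonempty. Each iterate of the method below is the exact solution of a known proximal subproblem. This subproblem is deformed into one with a much larger parameter, and a search determines how finely the deformation must be subdivided. We omit a stopping test.

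**Algorithm 1.** *Choose $x^0\in C$. Set $a:=x^0$, $\lambda_0:=2$, $w^0:=\lambda_0F(x^0)$ and $k:=0$.*

**1. New parameter.** *Set $\lambda_{k+1}:=\lambda_k^2$ and $m:=1$.*

**2. Josephy-Newton subproblems.** *Set $y^0:=x^k$. For $j=1,\dots,3m$, let*

$$s_j=\min\{j/m,1\},\qquad \mu_j=\lambda_k^{1+s_j},\qquad b^j=a+(1-s_j)w^k,$$

*and let $y^j$ be the solution of (1) with $y=y^{j-1}$, $\lambda=\mu_j$ and $b=b^j$.*

**3. Approximation criterion.** *With $y=y^{3m-1}$ and $z=y^{3m}$, compute*

$$w=\lambda_{k+1}\big(F(z)-F(y)-F'(y)(z-y)\big).$$

*If $\|w\|>1/\lambda_k$, double $m$ and go to Step 2.*

**4. Variable update.** *Set $x^{k+1}:=z$, $w^{k+1}:=w$ and $k:=k+1$, and go to Step 1.*

The last linearized map in Step 2 takes the value $\lambda_{k+1}F(z)+z-a-w$ at $z$. Together with the choice of $w^0$, this shows that

$$x^k=p(\lambda_k,a+w^k)\quad(k\ge0),\qquad \|w^k\|\le\lambda_k^{-1/2}\quad(k\ge1). \tag{6}$$

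If iteration $k$ accepts the value $m_k$, it solves fewer than $6m_k$ subproblems in all.

Let $\bar x=P_S(a)$ and $D=\|a-\bar x\|$. Define

$$d_\lambda(x,x')=\big(\|x-x'\|^2+\lambda\langle F(x)-F(x'),x-x'\rangle\big)^{1/2}.$$

Adding the variational inequalities for $p=p(\lambda,b)$ and $p'=p(\lambda,b')$ gives the standard relations

$$d_\lambda(p,p')^2\le\langle b-b',p-p'\rangle,\qquad \|p-p'\|\le d_\lambda(p,p')\le\|b-b'\|. \tag{7}$$

Since $\bar x=p(\lambda,\bar x)$, the first of these implies

$$\|p-\bar x\|^2+\|b-p\|^2\le\|b-\bar x\|^2,\qquad\text{and hence}\qquad \|r(p)\|\le\|b-\bar x\|/\lambda . \tag{8}$$

Within a given trial of Step 2, put $\theta=\lambda_k^{1/m}$, $\mu_0=\lambda_k$, $b^0=a+w^k$ and $p^j=p(\mu_j,b^j)$. Thus $p^0=y^0$, and $p^j=p^m$ for $j\ge m$. Observe that $p=p(\lambda,b)$ also equals $p(\theta\lambda,\,p+\theta(b-p))$. By (7) and (8), for all $j\ge1$,

$$d_{\mu_j}(p^{j-1},p^j)\le\eta_m:=(\theta-1)(D+\|w^k\|)+\|w^k\|/m . \tag{9}$$

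**Theorem 3.1.** *Algorithm 1 is well-defined, and $\{x^k\}$ converges to $\bar x=P_S(x^0)$. Moreover, $\|r(x^k)\|\le(D+1)/\lambda_k$ for $k\ge1$, where $\lambda_k=2^{2^k}$.*

*Proof.* Fix $k$. By (8), the points $p^j$ lie in a ball which does not depend on $m$. Also, $\mu_j\le\lambda_{k+1}$. By (2) and the uniform continuity of $F'$ on bounded sets, there is $\eta>0$, independent of $m$ and $j$, such that

$$\|y^{j-1}-p^j\|\le\eta\quad\Longrightarrow\quad\|y^j-p^j\|\le\tfrac12\|y^{j-1}-p^j\| .$$

We have $\eta_m\to0$ as $m\to\infty$. Once $2\eta_m\le\eta$, induction and (9) give $\|y^j-p^j\|\le\eta_m$ for all $j$. Both points used in Step 3 therefore tend to $p(\lambda_{k+1},a)$ as $m\to\infty$. Hence $w\to0$, and the search terminates.

The residual bound follows from (6) and (8). By (8), we have $\|p(\lambda,a)-a\|\le D$ and $r(p(\lambda,a))\to0$ as $\lambda\to\infty$. Every accumulation point of $p(\lambda,a)$ is thus a solution within distance $D$ of $a$, so $p(\lambda,a)\to\bar x$. Finally, $\|x^k-p(\lambda_k,a)\|\le\|w^k\|\to0$. ∎

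## 4 SUPERLINEAR CONVERGENCE WITHOUT ERROR BOUNDS

Theorem 3.1 says nothing about the cost of an iteration, which we now estimate. Let $N_k$ be the total number of subproblems solved to obtain $x^k$, including those in rejected trials.

**Theorem 4.1.** *Suppose that $F$ is flat at $\bar x=P_S(x^0)$, and that $F''$ is Lipschitz-continuous near $\bar x$. Let $C$ be any closed convex set.*

*(a) It holds that $N_k=o(2^k)$. Consequently $\|r(x^k)\|^{1/N_k}\to0$, and $\|r(x^k)\|\le\varepsilon$ is reached after $o(\log(1/\varepsilon))$ subproblems.*

*(b) Suppose also that, for some $\nu>0$, $\operatorname{dist}(x,S)\le c\|r(x)\|^\nu$ for all $x\in C$ near $\bar x$. Then $N_k=O(k)$, and $\|x^k-\bar x\|\le\varepsilon$ is reached after $O(\log\log(1/\varepsilon))$ subproblems.*

*Proof.* Define

$$\sigma_k=\lambda_k^{-1/2}+\sup_{\lambda\ge\lambda_k}\operatorname{dist}(p(\lambda,a),S),\qquad \rho_k=\big((4D+2)\sigma_k\big)^{1/2}.$$

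Both sequences tend to zero. We consider only large $k$.

We first show that the points $p^j$ are close to $\bar x$ in the local norm:

$$\|p^j-\bar x\|_{\mu_j}\le\rho_k\qquad\text{for all } m \text{ and } j. \tag{10}$$

Write $h=p^j-\bar x$, $\lambda=\mu_j$ and $b=b^j$, and assume $h\ne0$. By (6), (7) and (8), we have $\operatorname{dist}(p^j,S)\le\sigma_k$ and $\|h\|\le D+1$. Since $\bar x$ is the projection of $a$ onto $S$, it holds that $\langle a-\bar x,h\rangle\le D\operatorname{dist}(p^j,S)$. Hence, by (7),

$$d_\lambda(p^j,\bar x)^2\le\langle a-\bar x,h\rangle+\langle b-a,h\rangle\le(2D+1)\sigma_k=\rho_k^2/2 .$$

On the other hand, let $\tau=\min\{1,\,1/(2L\|h\|_\lambda)\}$. Monotonicity of $G$ and (3) give

$$d_\lambda(p^j,\bar x)^2\ge\langle G(\bar x+\tau h)-G(\bar x),h\rangle\ge\tfrac12\tau\|h\|_\lambda^2=\tfrac12\|h\|_\lambda\min\{\|h\|_\lambda,\,1/(2L)\}.$$

As $\rho_k<1/(2L)$, the two estimates imply (10).

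We next show that a trial is accepted whenever

$$24L\theta\rho_k\le1 . \tag{11}$$

We claim that $\|y^j-p^j\|_{\mu_j}\le\rho_k$ for all $j$. This is true for $j=0$. If it is true for $j-1$, then (10) and $\mu_j\le\theta\mu_{j-1}$ give

$$\|y^{j-1}-\bar x\|_{\mu_j}\le2\sqrt\theta\rho_k\le1/(2L),\qquad \|y^{j-1}-p^j\|_{\mu_j}\le3\sqrt\theta\rho_k .$$

By (5), $\|y^j-p^j\|_{\mu_j}\le24L\theta\rho_k^2\le\rho_k$, which proves the claim.

For $j>m$ the subproblem no longer changes, and (5) applies with $R\le2\rho_k$. Each step then reduces the error by the factor $8L\rho_k\le1/\theta$. The points in Step 3 therefore satisfy

$$\|z-y\|\le2\rho_k\theta^{1-2m}\le\theta^{-2m}=\lambda_k^{-2}.$$

They lie near $\bar x$, where $F'$ is Lipschitz-continuous. Hence $\|w\|\le c\lambda_k^2\lambda_k^{-4}\le1/\lambda_k$ for large $k$, and the trial is accepted.

Condition (11) is a lower bound on $m$. Since $m$ is found by doubling,

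$$N_{k+1}-N_k\le6+\frac{12\log\lambda_k}{\log\big(1/(24L\rho_k)\big)} . \tag{12}$$

The right-hand side is $o(2^k)$. Together with Theorem 3.1, this proves (a).

Under the error bound, (8) gives $\rho_k\le c\lambda_k^{-\min\{\nu,1/2\}/2}$. The right-hand side of (12) is then bounded. Finally, $\|x^k-\bar x\|\le\rho_k$ by (10) with $j=0$. This proves (b). ∎

Neither part requires an isolated solution, polyhedrality, or strict complementarity. If $F$ and $C$ are semialgebraic, the Łojasiewicz inequality supplies the error bound in (b) with some exponent. In that case, smoothness and flatness at $\bar x$ alone give the doubly logarithmic estimate.

## 5 UNIFORM ESTIMATES

The constants in Section 2 depend on higher derivatives of $F$, and on the smallest positive eigenvalue of the symmetric part of $F'(\bar x)$. We now give a version of the test in which only the restrictions to lines determine the constants. No smoothness beyond $C^1$ is assumed.

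For $\alpha\in(0,1]$ and $\gamma>0$, consider the condition

$$\langle F'(x+h)h,h\rangle\le\big(1+(\gamma\|h\|)^\alpha\big)\langle F'(x)h,h\rangle\qquad\forall\,x,h\ \text{ with } \gamma\|h\|\le1 . \tag{13}$$

It is preserved under sums, under increasing $\gamma$, and under decreasing $\alpha$. It holds for all monotone affine maps. For gradients of $C^3$ functions and $\alpha=1$, it is Bach's condition [2], up to the value of $\gamma$.

We shall use Marchaud's inequality [5, Chapter 2, Theorem 8.1]. Let $\psi$ be continuous on $[0,T]$, and let $\omega_i(t)$ be the supremum of the absolute values of its $i$-th differences with step at most $t$. Then, with an absolute constant $c$,

$$\omega_2(t)\le c\,t^2\Big(\int_t^T\omega_5(s)s^{-3}\,ds+T^{-2}\max|\psi|\Big),\qquad 0<t\le T. \tag{14}$$

The next lemma recovers a vector field from its components along lines, as Korn's inequality does. Its proof is by finite differences.

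**Lemma 5.1.** *Let (13) hold with $\alpha\in(0,1)$. There is $\kappa\ge1$, depending only on $\alpha$, such that for all $\lambda,y,v$ and all $h$ with $\|h\|_{\lambda,y}\le1/(4\gamma)$,*

$$\|v\|_{\lambda,y+h}\le9\|v\|_{\lambda,y}, \tag{15}$$

$$\lambda\,|\langle F(y+h)-F(y)-F'(y)h,v\rangle|\le\kappa\gamma^\alpha\|h\|_{\lambda,y}^{1+\alpha}\|v\|_{\lambda,y}. \tag{16}$$

*Proof.* Write $|\cdot|=\|\cdot\|_{\lambda,y}$ and $\rho=1/(2\gamma)$. Let

$$\Gamma(u)=\lambda F(y+u)+u,\qquad M(u,q)=\langle\Gamma(u)-\Gamma(q),u-q\rangle\ge0 .$$

The map $\Gamma$ satisfies (13). In particular, along any chord of the ball $\{|u|\le\rho\}$ with direction $e$, the quantity $\langle\Gamma'(\cdot)e,e\rangle$ varies by a factor of at most two. Thus $M(u,0)\le2|u|^2$ in this ball.

Direct expansion shows that

$$\sum_{\pm,\pm}M(\pm u,\pm q)=2\sum_\pm\big(M(\pm u,0)+M(\pm q,0)\big).$$

All terms on the left are nonnegative, so

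$$M(u,q)\le8(|u|^2+|q|^2)\qquad\text{for } |u|,|q|\le\rho . \tag{17}$$

If $|u|\le\rho/2$ and $|e|=1$, it follows that

$$\tfrac18\rho^2\langle\Gamma'(u)e,e\rangle\le M(u,u+\tfrac12\rho e)\le10\rho^2 .$$

Hence $\langle\Gamma'(u)e,e\rangle\le80$, which proves (15).

Combining this bound with (13), we control second differences along lines. If $|g|\le2$, $t>0$, and the segment $[u,u+2tg]$ lies in the ball of radius $\rho/2$, then

$$|\langle\Gamma(u+2tg)-2\Gamma(u+tg)+\Gamma(u),g\rangle|\le640\,\gamma^\alpha t^{1+\alpha}. \tag{18}$$

Now fix $e,v$ with $|e|=|v|=1$, and set $f_1=\langle\Gamma(\cdot),e\rangle$ and $f_2=\langle\Gamma(\cdot),v\rangle$. Let $\xi$ and $\zeta$ be the forward difference operators with steps $te$ and $tv$. The expressions

$$\xi^2f_1,\qquad\zeta^2f_2,\qquad(\xi-\zeta)^2(f_2-f_1)$$

are of the form (18), with $g=e$, $g=v$ and $g=v-e$, respectively. The operators commute, and $(\xi+2\zeta)(\xi-\zeta)^2=\xi^3-3\xi\zeta^2+2\zeta^3$. Therefore

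$$\xi^5f_2=(\xi+2\zeta)\xi^2\big[(\xi-\zeta)^2(f_2-f_1)\big]+(\xi+2\zeta)(\xi-\zeta)^2\big[\xi^2f_1\big]+\xi^2(3\xi-2\zeta)\big[\zeta^2f_2\big].$$

Evaluate this identity at $se$, where $s\ge0$ and $s+5t\le\rho/2$. Only the points $(s+it)e+jtv$ with $i,j\ge0$ and $i+j\le5$ occur, and they lie in the ball of radius $\rho/2$. By (18), the function $\psi(s)=f_2(se)$ on $[0,\rho/2]$ satisfies $\omega_5(t)\le c\gamma^\alpha t^{1+\alpha}$.

With $q=\rho v/2$, the function $\psi$ differs from

$$\tilde\psi(s)=(2/\rho)\big(M(se,0)-M(se,q)\big)$$

by an affine function of $s$. By (17), $\max|\tilde\psi|\le8\rho$. Applying (14) to $\tilde\psi$, we obtain

$$\omega_2(t)\le c\Big(\frac{\gamma^\alpha t^{1+\alpha}}{1-\alpha}+\gamma t^2\Big)\le\frac{c}{1-\alpha}\,\gamma^\alpha t^{1+\alpha}.$$

The difference quotients $(\psi(t)-\psi(0))/t$ at $t$ and at $t/2$ differ by at most $\omega_2(t/2)/t$. Summing over $t,t/2,t/4,\dots$ gives

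$$|\psi(t)-\psi(0)-t\psi'(0)|\le\kappa\gamma^\alpha t^{1+\alpha},$$

with $\kappa$ depending only on $\alpha$. This is (16) for $h=te$. ∎

**Theorem 5.2.** *For $\alpha\in(0,1)$, the following are equivalent.*

*(a) Condition (13) holds for some $\gamma$.*

*(b) There are $\rho,c_0>0$ such that, for every closed convex $C$, all $\lambda>0$, $b\in\Re^n$ and $y\in C$,*

$$\|y-p\|_{\lambda,y}\le\rho\quad\Longrightarrow\quad\|z-p\|_{\lambda,y}\le c_0\|y-p\|_{\lambda,y}^{1+\alpha}.$$

*(c) Statement (b) holds with $C$ restricted to straight lines.*

*The constants in each statement can be chosen in terms of $\alpha$ and those in any other, independently of $n$ and $F$.*

*Proof.* By (2) and (16), (a) implies (b) with $\rho=1/(4\gamma)$ and $c_0=\kappa\gamma^\alpha$. Clearly (b) implies (c).

Assume (c). Let $C=x+\Re e$ with $\|e\|=1$, and put $\varphi(t)=\langle F(x+te),e\rangle$. Fix $s,t$ with $0<d:=|t-s|\le\rho/\sqrt2$. We may assume that $\max\{\varphi'(s),\varphi'(t)\}>0$, and we take $\lambda$ to be its reciprocal. Then $\psi(t)=\lambda\varphi(t)+t$ satisfies $\psi'(s),\psi'(t)\le2$. Let $\Delta=(\psi(t)-\psi(s))/(t-s)$.

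Choose $b$ so that $p=x+se$, and let $y=x+te$. Then

$$z-p=\big(1-\Delta/\psi'(t)\big)(y-p),$$

and (c) gives

$$|\psi'(t)-\Delta|\le c_0\,\psi'(t)\big(\psi'(t)^{1/2}d\big)^\alpha\le3c_0d^\alpha .$$

Exchanging $s$ and $t$ and adding the two bounds, we obtain

$$|\varphi'(t)-\varphi'(s)|\le6c_0d^\alpha\max\{\varphi'(s),\varphi'(t)\}.$$

This yields (13) with $\gamma=\max\{(12c_0)^{1/\alpha},\sqrt2/\rho\}$. ∎

The theorem is false for $\alpha=1$, for the same reason that Korn-type estimates fail in the supremum norm [4]. In $\Re^2$, let $J$ be the rotation by $\pi/2$, and let $\chi$ be a smooth compactly supported function equal to one near $0$. Consider

$$F(x)=x+\epsilon\,\chi(x)\,x_1\log\|x\|\;Jx,\qquad F(0)=0,$$

which is $C^1$ and strongly monotone for small $\epsilon>0$. On a line with unit direction $e$, the factor $\langle Jx,e\rangle$ is constant and at most $\|x\|$ in modulus. The second derivatives of $\chi(x)x_1\log\|x\|$ are $O(1/\|x\|)$. Hence $\varphi''$ is bounded uniformly over all lines, and both (a) and (c) hold with $\alpha=1$. However, for $C=\Re^2$, $\lambda=1$, $b=0$ and small $y$, we have $p=0$ and

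$$G'(y)z=\epsilon\,y_1(1+\log\|y\|)Jy .$$

Thus $\|z\|/\|y\|^2$ is unbounded as $y\to0$, and (b) fails.

Condition (13) also gives a global bound for Algorithm 1, which does not need to know $\alpha$ or $\gamma$.

**Theorem 5.3.** *Let (13) hold with $\alpha\in(0,1)$ and $\gamma\ge1$. Let $\ell$ bound $\|F'\|$ on the ball of radius $D+1$ about $\bar x$. For $\varepsilon\in(0,1)$, Algorithm 1 reaches $\|r(x^k)\|\le\varepsilon$ after at most*

$$c\Big(\big(\gamma(1+D)+\log(1+\ell)\big)\log\frac{2(1+D)}{\varepsilon}+\gamma\|F(x^0)\|\Big)$$

*subproblems, where $c$ depends only on $\alpha$.*

*Proof.* Define $\delta$ by $243\kappa(27\gamma\delta)^\alpha=1$. Consider a trial with $\theta\le2$ and $\eta_m\le\delta$. We claim that $e_j:=\|y^j-p^j\|_{\mu_j,p^j}\le\delta$ for all $j$.

We have $e_0=0$. Suppose $e_{j-1}\le\delta$. In the norm $\|\cdot\|_{\mu_j,p^{j-1}}$, the vector $y^{j-1}-p^{j-1}$ has length at most $\sqrt2\delta$. By (9) and (13), the same is true of $p^j-p^{j-1}$. Then (15) gives $\|y^{j-1}-p^j\|_{\mu_j,y^{j-1}}\le27\delta$. Using (2), (16), and (15) once more,

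$$e_j\le9\kappa\gamma^\alpha(27\delta)^{1+\alpha}=\delta .$$

For $j>m$, the same steps give $e_j\le9\kappa\gamma^\alpha(9e_{j-1})^{1+\alpha}\le e_{j-1}/3$. The points in Step 3 therefore satisfy $\|z-y\|_{\lambda_{k+1},y}\le54\delta\,9^{-m}$. By (16),

$$\|w\|\le9^{-m}(1+\ell\lambda_{k+1})^{1/2}.$$

When $\theta\le2$, we have $\theta-1\le2(\log\lambda_k)/m$. It follows that every trial with

$$m\ge c\big(\gamma(1+D+\|w^k\|)\log\lambda_k+\log(1+\ell)\big)$$

satisfies $\theta\le2$ and $\eta_m\le\delta$, and is accepted. Recall that $\|w^0\|=2\|F(x^0)\|$, that $\|w^k\|\le1$ for $k\ge1$, and that $\sum_{i<k}\log\lambda_i\le\log\lambda_k$. Summing up to the first $k\ge1$ with $\lambda_k\ge(D+1)/\varepsilon$, and using Theorem 3.1, completes the proof. ∎

This extends the type of linear rate in [6, 11] to nonsymmetric variational inequalities, under a hypothesis on lines only. For minimization problems, the accelerated method of [6] has a better dependence on $\gamma D$.

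## 6 CONCLUDING REMARKS

For smooth monotone maps, a single one-dimensional condition decides whether the Josephy-Newton method is uniformly fast on all proximal subproblems near a point. When it holds at the limit of Algorithm 1, the residual converges superlinearly however degenerate the feasible set may be. This gives one answer to the request in [17] for a regularity assumption which allows nonisolated solutions.

The scope of the results should be kept in mind. The necessity statements concern uniformity over feasible sets and proximal subproblems, so a particular problem may be solved quickly at a point which is not flat. Theorem 4.1(a) concerns the residual, and a rate for the iterates is proved only under an error bound. We have also counted each affine subproblem as one unit, regardless of the cost of solving it over $C$.

It would be useful to have a single local analysis covering both flat solutions and solutions satisfying a Lipschitzian error bound. Another question is whether the rate of Theorem 4.1 can be obtained while keeping the Fejér monotonicity of the iterates in [17].
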